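# Branching Scenarios and the Exact Rate of Nested Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nested simulation draws scenarios up to a risk horizon and prices the portfolio in each by an inner simulation. We study the estimation of a large loss probability when a black-box simulator can restart a scenario from an earlier date and can reuse inner random numbers. We assume a bound on eighth moments of the pricing error that is proportional to the width of any interval around the threshold. We also assume that the loss distribution, given the history up to the $k$th branching date, is on average nearly flat within $2^{-k}$ of the threshold. Let $\rho_k$ bound the difference in pricing error between two scenarios that split at that date. For an expected budget $\Gamma$, we show that the minimax mean square error has exact order $\Gamma^{-1}(\sum_{k\le\log_2\Gamma}\rho_k)^2$. This improves on the $\log^2\Gamma/\Gamma$ of adaptive multilevel simulation whenever $\rho_k\to0$. The rate $1/\Gamma$ is attainable if and only if $\sum_k\rho_k<\infty$, and it is then attained without bias. Scenarios may be infinite-dimensional, and the pricing function need not be continuous.

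JEL Codes: G32, C15

Key words: nested simulation, loss distribution, path branching, common random numbers, minimax rate

---

When a portfolio must be priced by simulation, one cannot tell with certainty whether its loss in a given scenario exceeds a threshold. The closer the loss lies to the threshold, the more inner trials are needed to decide. Gordy and Juneja (2008) give every scenario the same number of trials. They find that the best division of a budget $\Gamma$ yields a mean square error of order $\Gamma^{-2/3}$, which a jackknife lowers to $\Gamma^{-3/4}$. Broadie et al. (2011) let the number of trials depend on the scenario and come close to $\Gamma^{-4/5}$. Giles and Haji-Ali (2019) combine adaptive sampling with multilevel Monte Carlo and reach $\log^2\Gamma/\Gamma$.

In this paper, we ask how much more is gained from two operations that most simulators support. One is to restart a scenario from a date before the horizon. The other is to price two scenarios with the same random numbers. Under the moment and flatness conditions of Assumption 1, we determine the best possible error up to constants. The answer depends on how quickly the pricing errors of two scenarios merge as their branching date moves later. Any convergence at all improves on $\log^2\Gamma/\Gamma$, and summable convergence is necessary and sufficient for the rate $1/\Gamma$ of exact pricing. The lower bound covers every adaptive scheme built from these operations and ordinary sampling.

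To our knowledge, $\log^2\Gamma/\Gamma$ is the best published rate that does not rely on a smooth pricing function or a known likelihood ratio. Xu and Wang (2026) obtain the same order by integrating out a risk factor in which the loss is monotone. For Value-at-Risk, Crépey et al. (2024) obtain $\log^{5/2}\Gamma/\Gamma$ by adaptive stochastic approximation. Regression can reach the square-root rate when the pricing function is smooth enough relative to the dimension (Liu et al., 2023). Sample recycling reaches $1/\Gamma$ in the number of simulated paths, but evaluates a likelihood ratio for every pair of scenario and inner path (Zhang et al., 2022). Our estimator never inspects the scenario, so its dimension plays no direct role. Our assumptions are not implied by those of Gordy and Juneja or of Giles and Haji-Ali.

The closest method is the path branching of Giles and Haji-Ali (2022), who split diffusion paths to control the discretization error of digital options. In a nested problem each new branch would need its own expensive inner simulation. Our contribution is to let a family of branches share one such simulation, in a way that cancels the error they have in common, and to prove that the resulting rate is optimal.

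Several components are borrowed. Common random numbers serve as control variates for nested simulation in Giles and Haji-Ali (2019b). We remove bias with the randomization of McLeish (2011) and Rhee and Glynn (2015), in the antithetic form of Blanchet and Glynn (2015). Lower bounds from coins with hidden signs appear in Lee and Valiant (2021). Nguyen (2027) uses such signs on many scales, together with screened unbiased estimates, to obtain summability criteria for convex penalties when every inner trial is fresh.

Section 1 describes the model, and Section 2 states the main results. We construct the estimator in Section 3. In Section 4 we verify the assumptions, at almost every threshold, for a class of path-dependent portfolios. Proofs are collected in the appendix.

## 1 Model framework

Let the scenario $\xi$ be the history of the risk factors up to the horizon $H$. It takes values in a standard Borel space, and $\mathcal F_t$ denotes the information available at time $t$. An inner trial is driven by a *seed* $\omega$, independent of $\xi$, and returns

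$$G(\xi,\omega)=Y(\xi)+Z(\xi,\omega),\qquad \mathrm E[Z\mid\xi]=0 .$$

Here $Y$ is the portfolio loss and $Z$ is the pricing error. In a diffusion model the seed would be the Brownian increments after $H$. We wish to estimate $\alpha=P(Y>u)$.

A *sibling* of $\xi$ at date $t$ shares the history of $\xi$ up to $t$ and is conditionally independent of $\xi$ given $\mathcal F_t$. Fix branching dates $0\le t_0<t_1<\dots<H$, and call a sibling at date $t_k$ a $k$-sibling.

To measure how far the conditional loss distribution is from flat near $u$, define

$$\Omega_k(r)=\sup_\varphi\big|\mathrm E[\varphi(Y-u)\mid\mathcal F_{t_k}]\big| .$$

The supremum is over 1-Lipschitz functions $\varphi$ that vanish outside $[-r,r]$ and have integral zero. It equals zero if the conditional density is constant on $[u-r,u+r]$. In all cases,

$$\Omega_k(r)\le r\,P(|Y-u|\le r\mid\mathcal F_{t_k}). \tag{1}$$

Fix constants $A\ge1$ and $\eta\in(0,1]$, and a sequence $1=\rho_0\ge\rho_1\ge\dots>0$.

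**Assumption 1** *For each $k\ge0$, let $\xi'$ be a $k$-sibling of $\xi$, and write $Z=Z(\xi,\omega)$ and $Z'=Z(\xi',\omega)$ with the same seed.*

*1. For all $r>0$,*
$$\mathrm E\Big[\Big(1+Z^8+\Big(\frac{Z-Z'}{\rho_k}\Big)^8\Big)\,1[|Y-u|\le r]\Big]\le A\min(r,1).$$

*2. For $0<r\le2^{-k}$, we have $\mathrm E[\Omega_k(r)]\le Ar^{2+\eta}$.*

The first part limits the mass near the threshold and says that $k$-siblings have pricing errors that differ by about $\rho_k$. With (1), it already gives $\mathrm E[\Omega_k(r)]\le Ar^2$. The second part asks for any additional power of $r$.

For example, suppose that $Y$ has a density $f_\delta$ given $\mathcal F_{H-\delta}$, and that for some $\kappa>0$,

$$\mathrm E|f_\delta(y)-f_\delta(u)|\le C\delta^{-\kappa}|y-u|^{2\eta}.$$

Since $|\varphi|\le r$, the second part then holds, for a suitable $A$, with $t_k=H(1-2^{-k\eta/\kappa})$. The exponent $\kappa$ may be arbitrarily large.

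## 2 Simulation framework

A *scheme* is a sequential and possibly randomized procedure. At each step it does one of the following:

1. It draws a new scenario, at cost $\gamma_0>0$.
2. It draws a sibling of an earlier scenario at a date of its choice, at cost $\gamma_0$.
3. It evaluates $G$ at an earlier scenario, with a new seed or a seed used before, at cost $\gamma_1>0$.

The scheme observes the scenarios and the returned values. It can refer to a seed but cannot look inside it. Its *effort* is the total cost of its steps. Jackknife, sequential and multilevel estimators are schemes in this sense, as is regression on simulated values.

### 2.1 Estimating a large loss probability

Let $\mathcal C$ be the class of all models that satisfy Assumption 1 with the given dates and constants. Define

$$\mathcal R(\Gamma)=\inf_{\hat\alpha}\ \sup_{\mathcal C}\ \mathrm E[(\hat\alpha-\alpha)^2],\qquad \Lambda(\Gamma)=\sum_{0\le k\le\log_2\Gamma}\rho_k .$$

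The infimum is over schemes whose expected effort is at most $\Gamma$ in every model of $\mathcal C$. Our main result is:

**Proposition 1** *Let $A\ge2000$. There are positive constants $c$, $C$ and $\Gamma_0$, depending only on $A$, $\eta$, $\gamma_0$ and $\gamma_1$, such that for $\Gamma\ge\Gamma_0$,*

$$c\,\frac{\Lambda(\Gamma)^2}{\Gamma}\le\mathcal R(\Gamma)\le C\,\frac{\Lambda(\Gamma)^2}{\Gamma}.$$

The upper bound is proved in Section 3 and the lower bound in Appendix A.4. The condition on $A$ serves only to make room for the examples in the lower bound.

If $\rho_k\to0$, then $\Lambda(\Gamma)=o(\log\Gamma)$ and so $\mathcal R(\Gamma)=o(\log^2\Gamma/\Gamma)$. For $\rho_k=(k+1)^{-a}$ the exact orders are as follows.

| Exponent | Order of $\mathcal R(\Gamma)$ |
|---|---|
| $a=0$ | $\log^2\Gamma/\Gamma$ |
| $0<a<1$ | $(\log\Gamma)^{2-2a}/\Gamma$ |
| $a=1$ | $(\log\log\Gamma)^2/\Gamma$ |
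| $a>1$ | $1/\Gamma$ |

The boundary for the rate $1/\Gamma$ is also the boundary for removing bias altogether.

**Proposition 2** *Let $A\ge2000$. The following are equivalent:*

*(i) $\sum_k\rho_k<\infty$.*

*(ii) $\mathcal R(\Gamma)=O(1/\Gamma)$.*

*(iii) Some scheme is unbiased for $\alpha$ throughout $\mathcal C$, with variance and expected effort bounded over $\mathcal C$.*

The proof is in Section 3.4. In this case one can average independent replications and form confidence intervals from the ordinary central limit theorem.

### 2.2 Estimating Value-at-Risk

For given $\alpha\in(0,1)$, let $y_\alpha=\inf\{y:P(Y>y)\le\alpha\}$. The upper bound carries over to this quantile by stochastic approximation.

**Proposition 3** *Let $I$ be a known compact interval containing $y_\alpha$. Suppose that Assumption 1 holds at every $u\in I$ with the same dates and constants. Suppose also that $P(y<Y\le y')\ge c_0(y'-y)$ for all $y<y'$ in $I$, with $c_0>0$ known. Then for large $\Gamma$, some scheme with expected effort at most $\Gamma$ estimates $y_\alpha$ with mean square error $O(\Lambda(\Gamma)^2/\Gamma)$.*

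See Appendix A.5 for the proof. We do not claim a matching lower bound under these stronger hypotheses.

## 3 Branching estimation

We subtract $u$ from $G$, so that the threshold is zero. In this section and its proofs, $C$ denotes a constant that may change between occurrences and depends only on $A$, $\eta$, $\gamma_0$ and $\gamma_1$.

Fix a nondecreasing $C^4$ function $\Psi$ that equals $0$ on $(-\infty,-1/2]$ and satisfies $\Psi(x)+\Psi(-x)=1$. Put $\psi(x)=\Psi(x)-\Psi(x/2)$. This function is odd and vanishes outside $[-1,1]$. For any $\bar\ell$,

$$\mathrm E[\Psi(Y)]+\sum_{\ell=1}^{\bar\ell}\mathrm E[\psi(2^\ell Y)]=\mathrm E[\Psi(2^{\bar\ell}Y)],\qquad \big|\mathrm E[\Psi(2^{\bar\ell}Y)]-\alpha\big|\le A2^{-\bar\ell}. \tag{2}$$

With fresh seeds, each term of the sum has a product of variance and effort of order one. This is the origin of the squared logarithm.

We reduce that product by pricing one sibling accurately and measuring the others relative to it. The error in the accurate price moves all of them by the same amount. Such a shift has little effect, because $\psi$ integrates to zero and the conditional distribution is nearly flat.

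### 3.1 Screening

We first need a cheap way to discard scenarios far from a set of interest. Suppose that we can make i.i.d. draws with unknown mean $x$ and finite fourth central moment $m$. We are given:

- a nonempty closed set $B\subset\mathbb R$;
- a bandwidth $h\in\{1,\frac12,\frac14,\dots\}$;
- a noise scale $s\in[h^{1/4},1]$;
- a multiplier $b\ge1$.

The *screen* runs through the stages $j=\log_2(1/h),\dots,1,0$. At stage $j$ it averages

$$n_j=\lceil b\,(s/h)^2\,2^{-3j/2}\rceil$$

new draws. It stops and *rejects* if this average is farther than $2^{j+2}h$ from $B$. If no stage rejects, it *accepts*. Write $d=1+\operatorname{dist}(x,B)/h$, and let $w$ be any number with $w\ge1+m/s^4$.

**Lemma 1** *If $d\le3$, the screen rejects with probability at most $w/b^2$. For every $d$, it accepts with probability at most $Cwd^{-4}$, and its expected number of draws is at most $Cwb(s/h)^2(h^{3/2}+d^{-3/2})$.*

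The proof is in Appendix A.1.

### 3.2 Removing the bias

In the same setting, let $\phi$ be a $C^2$ function that vanishes outside $B$, and set $\|\phi\|=\max_{0\le j\le2}h^j\sup|\phi^{(j)}|$. We estimate $\phi(x)$ as follows.

Draw an index $i\ge0$ with probability $\pi_i=(1-2^{-3/2})2^{-3i/2}$. Let $\bar X$ be the average of $2^i\lceil(s/h)^2\rceil$ draws. For $i\ge1$, let $\bar X'$ and $\bar X''$ be the averages of its two halves. Let $S_i$ indicate acceptance by a screen with $b=2^i$, where each screen uses draws of its own. Define

$$\Delta_0=S_0\,\phi(\bar X),\qquad \Delta_i=S_i\,\phi(\bar X)-S_{i-1}\,\frac{\phi(\bar X')+\phi(\bar X'')}{2}\quad(i\ge1).$$

The output is $U=\Delta_i/\pi_i$. The screens are run first, and the averages are computed only if one of them accepts. We call $U$ the *debiased value* of $\phi$.

**Lemma 2** *If $\|\phi\|<\infty$, then $\mathrm E[U]=\phi(x)$ and $\mathrm E[U^2]\le Cw\|\phi\|^2d^{-4}$. The expected number of draws is at most $Cw(s/h)^2(h^{3/2}+d^{-3/2})$.*

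The proof is in Appendix A.2.

### 3.3 Pricing a family of scenarios

For level $\ell\ge0$, set

$$h=2^{-\ell},\quad R=2^{\lfloor\eta\ell/60\rfloor},\quad r=R^4h,\quad M=R^5,\quad k=\lfloor\ell/2\rfloor,\quad s=\max(\rho_k,R^{-1/2}).$$

Then $r\le h^{1/2}\le2^{-k}$ and $h^{1/4}\le s\le1$. We add a subscript $\ell$ when the level matters.

The level-zero output $T_0$ is the debiased value of $\Psi$, computed from inner trials at a new scenario with $B=\mathbb R$ and $h=s=1$.

For $\ell\ge1$, the *gate* is the screen applied to inner trials at a scenario, with set $\{0\}$, bandwidth $r$, noise scale $1$ and multiplier $R^3$. Seeds are fresh unless stated otherwise. The output $T_\ell$ is produced in five steps.

1. Draw a scenario $\xi_1$ and apply the gate. If it rejects, return the debiased value of $\psi(\cdot/h)$, computed from inner trials at $\xi_1$ with set $[-h,h]$, bandwidth $h$ and noise scale $1$.

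2. Otherwise, draw $k$-siblings of $\xi_1$ and apply the gate to each, until there are $M$ accepted scenarios $\xi_1,\dots,\xi_M$. Draw one more $k$-sibling $\xi_0$, the *anchor*, without a gate.

3. Draw $i$ with probability $\pi_i$. Let $\bar G$ be the average of $2^ih^{-2}$ inner trials at the anchor, with half averages $\bar G'$ and $\bar G''$ if $i\ge1$. Put $\phi(z)=\pi_0^{-1}\psi((z+\bar G)/h)$ if $i=0$, and otherwise
$$\phi(z)=\frac1{\pi_i}\Big[\psi\Big(\frac{z+\bar G}{h}\Big)-\frac12\psi\Big(\frac{z+\bar G'}{h}\Big)-\frac12\psi\Big(\frac{z+\bar G''}{h}\Big)\Big].$$
Let $B$ be the set of points within $h$ of the negative of one of these averages.

4. For $j=1,\dots,M$, compute independently the debiased value $U_j$ of $\phi$, with set $B$, bandwidth $h$ and noise scale $s$. Each draw is a difference $G(\xi_j,\omega)-G(\xi_0,\omega)$, with one new seed used in both terms.

5. Return $M^{-1}\sum_jU_j$.

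**Lemma 3** *Under Assumption 1, $\mathrm E[T_0]=\mathrm E[\Psi(Y)]$ and $\mathrm E[T_\ell]=\mathrm E[\psi(2^\ell Y)]$ for $\ell\ge1$. For all $\ell\ge0$,*

$$\mathrm E[T_\ell^2]\le C\,\frac{h}{M},\qquad \mathrm E[\text{effort of }T_\ell]\le C\,\frac{Ms^2}{h}.$$

The proof is in Appendix A.3. The product of the two bounds is $Cs^2$.

### 3.4 Allocating the budget

Choose a level $\ell\in\{0,\dots,\bar\ell\}$ with probability $p_\ell$ proportional to $h_\ell/(M_\ell s_\ell)$, and return $\hat a=T_\ell/p_\ell$. The normalizing sum lies in $[1,2]$, since its first term is $1$ and $M_\ell s_\ell\ge1$. By Lemma 3, both $\mathrm E[\hat a^2]$ and the expected effort are at most

$$C\sum_{\ell\le\bar\ell}s_\ell\le C\Big(2\sum_{k\le\bar\ell/2}\rho_k+\sum_{\ell\ge0}R_\ell^{-1/2}\Big)\le C\sum_{k\le\bar\ell/2}\rho_k. \tag{3}$$

Take $\bar\ell=\lceil\log_2\Gamma\rceil$. The bound (3) is then at most $C_1\Lambda(\Gamma)$ for a constant $C_1$, and by (2) the bias is at most $A/\Gamma$. Average $L=\lfloor\Gamma/(C_1\Lambda(\Gamma))\rfloor$ independent copies of $\hat a$. The expected effort is at most $\Gamma$. Since $\Lambda(\Gamma)\le1+\log_2\Gamma$, for large $\Gamma$ the mean square error is at most

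$$\frac{C_1\Lambda(\Gamma)}{L}+\frac{A^2}{\Gamma^2}\le C\,\frac{\Lambda(\Gamma)^2}{\Gamma}.$$

This proves the upper bound in Proposition 1.

If $\sum_k\rho_k<\infty$, take $\bar\ell=\infty$. Then (3) is finite, and (2) gives $\mathrm E[\hat a]=\alpha$. Thus (i) implies (iii) in Proposition 2. Averaging shows that (iii) implies (ii), and the lower bound in Proposition 1 shows that (ii) implies (i).

## 4 Path-dependent examples

Assumption 1 can be checked from the dynamics of the portfolio, without prior knowledge that the loss has a density. Normalize $H=1$.

**Proposition 4** *Suppose that $\mathrm E[G^8]<\infty$ and that*

$$Y=D_1+\int_0^1a_t\cdot dW_t ,$$

*where $W$ is a vector $\mathcal F_t$-Brownian motion, $D$ is adapted and integrable, and $a$ is progressively measurable and square integrable. Suppose there are $\beta\in(0,1]$ and $C$ such that for all $\delta\in(0,1]$ and $x>0$:*

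*1. $\mathrm E[(G(\xi,\omega)-G(\xi',\omega))^8]\le C\delta^{8\beta}$ for siblings at date $1-\delta$.*

*2. $\mathrm E|D_1-D_{1-\delta}|\le C\delta^{1/2+\beta}$ and $\mathrm E|a_1-a_{1-\delta}|^2\le C\delta^{2\beta}$.*

*3. $P(|a_1|\le x)\le Cx^\beta$.*

*Then for Lebesgue-almost every $u$, Assumption 1 holds with $t_k=1-2^{-k}$, $\rho_k=2^{-k\beta/2}$, $\eta=\beta^2/8$ and some finite $A$. At each such $u$, the estimator $\hat a$ with $\bar\ell=\infty$ is unbiased and has finite variance and finite expected effort.*

The proof is in Appendix A.6. The process $D$ can carry coupons and default losses, and $|a_1|$ is the volatility of the portfolio at the horizon. No Markov property is needed.

The first condition allows digital payoffs. Suppose that $X$ has a bounded density and that its sibling value $X'$ satisfies $\mathrm E[(X-X')^2]\le C\delta$. The indicators of $X>K$ and $X'>K$ differ with probability at most $Cx+C\delta/x^2$ for every $x>0$, and hence at most $C\delta^{1/3}$.

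For a complete example, consider a book of lookback options on independent Brownian prices,

$$G=\sum_{j=1}^Kc_j\max_{t\le T}W^j_t,\qquad T>1.$$

The notionals $c_j$ are reset at time $1/2$. They are arbitrary bounded measurable functions of the entire path up to that time, with $|c_1|\ge1$. Set $a_t=0$ and $D_t=0$ for $t<1/2$. For $t\ge1/2$, Clark's formula for the Brownian maximum gives the required representation with

$$D_t=\mathrm E[G\mid\mathcal F_{1/2}],\qquad a^j_t=2c_j\,\Phi\Big(-\frac{\max_{v\le t}W^j_v-W^j_t}{\sqrt{T-t}}\Big),$$

where $\Phi$ is the normal distribution function.

For $\delta\le1/2$, siblings share their notionals. The first condition then holds with bound $C\delta^4$, because the maximum is Lipschitz in the path. The second holds because $D$ is constant and $\Phi(-x/\sqrt{T-t})$ is Lipschitz on $[0,\infty)\times[0,1]$. For $\delta>1/2$, both follow from finiteness of moments. The third holds for small $\beta$, because $\max_{v\le1}W^1_v-W^1_1$ is distributed as the absolute value of a standard normal variable. Proposition 4 therefore applies, although the price is only a measurable function of an infinite-dimensional argument.

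## 5 Conclusion

Under Assumption 1, the minimax cost of nesting is governed by one sequence, the pricing error that separates two scenarios after they branch. Its partial sums give the error up to constants. When it is summable, a loss probability can be estimated without bias at the same rate as if prices were known exactly.

The estimator takes the branching dates, $\eta$ and the bounds $\rho_k$ as inputs. We have not optimized its constants, and we make no claim about its speed at practical budgets. Learning these inputs from a pilot run is a natural next step.

## A Proofs

### A.1 Proof of Lemma 1

An average of $n$ draws has fourth central moment at most $3m/n^2$. The stage-$j$ average therefore deviates from $x$ by $zh$ or more with probability at most

$$3w\,2^{3j}\,b^{-2}z^{-4}. \tag{4}$$

If $d\le3$, rejection at stage $j$ requires a deviation of at least $2^{j+1}h$. Summing (4) over $j$ gives at most $w/b^2$.

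If $d\ge2^{j+4}$, passing stage $j$ requires a deviation of at least $(d-1-2^{j+2})h\ge dh/2$. Hence, for every $d$, stage $j$ is passed with probability at most $Cw\min(1,(2^j/d)^4)$. The case $j=0$ bounds the probability of acceptance.

Since $s\ge h^{1/4}$, the quantity rounded up in $n_j$ is at least one, so rounding at most doubles it. Stage $j-1$ is run only if stage $j$ is passed. The expected number of draws is therefore at most

$$Cwb\,(s/h)^2\Big[h^{3/2}+\sum_{j\ge1}2^{-3j/2}\min\big(1,(2^j/d)^4\big)\Big].$$

Splitting the sum at $2^j=d$ shows that it is at most $Cd^{-3/2}$. ∎

### A.2 Proof of Lemma 2

For fixed $i$, let $\varepsilon h$ be the largest deviation from $x$ among the averages appearing in $\Delta_i$. Then $\mathrm E[\varepsilon^4]\le Cw4^{-i}$, and $|\Delta_i|\le2\|\phi\|$.

If $d\le3$ and $i\ge1$, Taylor's formula around $\bar X$ gives

$$|\Delta_i|\le\|\phi\|\big(\varepsilon^2+(1-S_i)+(1-S_{i-1})\big),$$

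and each of these screens rejects with probability at most $Cw4^{-i}$. If $d>3$, then $\Delta_i=0$ unless $\varepsilon\ge d-1\ge d/2$. In all cases,

$$\mathrm E[\Delta_i^2]\le Cw\|\phi\|^24^{-i}d^{-4}.$$

The bound on $\mathrm E[U^2]$ follows from $\sum_i4^{-i}/\pi_i<\infty$.

The series $\mathrm E[U]=\sum_i\mathrm E[\Delta_i]$ converges absolutely, and its partial sum up to $i$ is $P(S_i=1)\,\mathrm E[\phi(\bar X)]$. The second factor tends to $\phi(x)$. If $\phi(x)\ne0$, then $x\in B$ and the first factor tends to one. Hence $\mathrm E[U]=\phi(x)$.

By Lemma 1, the screens and averages for index $i$ use at most $Cw2^i(s/h)^2(h^{3/2}+d^{-3/2})$ draws in expectation. Since $\sum_i2^i\pi_i<\infty$, the last claim follows. ∎

### A.3 Proof of Lemma 3

For $\ell=0$, apply Lemma 2 and the bound $\mathrm E[1+Z^4]\le C$. Now fix $\ell\ge1$.

Write $Y=Y(\xi_1)$, $Y_0=Y(\xi_0)$ and $\langle Y\rangle=1+|Y|/h$. Let $S$ indicate that the gate accepts $\xi_1$. For the analysis we define the anchor, $\phi$ and $U_1$ even when $S=0$.

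**Moments.** Let

$$w_0=1+\mathrm E[Z(\xi_0,\omega)^4\mid\xi_0],$$

$$w=w_0+\mathrm E\big[Z(\xi_1,\omega)^4+s^{-4}(Z(\xi_1,\omega)-Z(\xi_0,\omega))^4\;\big|\;\xi_0,\xi_1\big].$$

Conditionally on the scenarios, $w$ is admissible in Lemmas 1 and 2 for the gate at $\xi_1$, for step 1 and for $U_1$.

We have $\rho_k\le s\le1$ and $|Z(\xi_0,\omega)|\le|Z(\xi_1,\omega)|+|Z(\xi_1,\omega)-Z(\xi_0,\omega)|$. Jensen's inequality and Assumption 1 therefore give

$$\mathrm E\big[w^2\,1[|Y|\le z]\big]\le C\min(z,1)\qquad(z>0). \tag{5}$$

For $v>0$, write $(1+|Y|/v)^{-a}=\int_0^\infty a(1+z)^{-a-1}1[|Y|\le vz]\,dz$. It follows that

$$\mathrm E[w^2]\le C,\qquad \mathrm E\big[w^2(1+|Y|/v)^{-a}\big]\le Cv\qquad(a\ge3/2). \tag{6}$$

**The gate.** By Lemma 1 and (6), $P(S=1)\le Cr$. Drawing and gating one scenario has expected effort at most $CR^3/r=C/(Rh)$.

If $|Y|\le r$, the gate rejects with conditional probability at most $wR^{-6}$. If $|Y|>r$, then $\langle Y\rangle^{-2}\le R^{-8}$. Hence

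$$\mathrm E\big[(1-S)\,w\langle Y\rangle^{-4}\big]\le R^{-6}\,\mathrm E[w^2\langle Y\rangle^{-4}]+R^{-8}\,\mathrm E[w\langle Y\rangle^{-2}]\le ChR^{-6}. \tag{7}$$

In step 1, the quantity $d$ of Lemma 2 is at least $\langle Y\rangle/2$. That lemma, (6) and (7) give

$$\mathrm E[(1-S)T_\ell]=\mathrm E[(1-S)\psi(Y/h)],\qquad \mathrm E[(1-S)T_\ell^2]\le ChR^{-6}. \tag{8}$$

The debiased value in step 1 has expected effort at most $C/h$.

**The anchor.** Let $\varepsilon h$ be the largest deviation from $Y_0$ among the averages in step 3, and put $\theta=2+\varepsilon$. Given $\xi_0$ and $i$, we have $\mathrm E[\varepsilon^4]\le Cw_04^{-i}$.

For $i=0$, $\|\phi\|\le C$. For $i\ge1$, Taylor's formula applied to $\psi$, $\psi'$ and $\psi''$ gives $\|\phi\|\le C\min(1,\varepsilon^2)/\pi_i$. Moreover $\min(1,\varepsilon^4)\theta^4\le81\varepsilon^4$. Summing over $i$ yields

$$\mathrm E[\theta^4\mid\xi_0]\le Cw_0,\qquad \mathrm E[\|\phi\|^2\theta^4\mid\xi_0]\le Cw_0. \tag{9}$$

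Put $\tilde\phi(y)=\phi(y-Y_0)$. This function has integral zero, has Lipschitz constant at most $\|\phi\|/h$, and vanishes for $|y|>(\theta-1)h$. Telescoping as in Appendix A.2 gives

$$\mathrm E[\tilde\phi(y)\mid\xi_0]=\psi(y/h). \tag{10}$$

The draws used for $U_1$ have mean $Y-Y_0$, so $U_1$ has conditional mean $\tilde\phi(Y)$. Their distance parameter $d$ satisfies $\langle Y\rangle\le\theta+d-1\le\theta d$. Lemma 2, (9) and (6) now give

$$\mathrm E[U_1^2]\le C\,\mathrm E[w^2\langle Y\rangle^{-4}]\le Ch, \tag{11}$$

$$\mathrm E[\text{effort of }U_1]\le C(s/h)^2\,\mathrm E\big[w^2(h^{3/2}+\langle Y\rangle^{-3/2})\big]\le Cs^2/h. \tag{12}$$

**The family.** Let $\mathcal H$ be generated by $\mathcal F_{t_k}$, the anchor, and the index and trials of step 3. The pair $(\xi_1,S)$ has the same conditional law given $\mathcal H$ as given $\mathcal F_{t_k}$. Put

$$q=P(S=1\mid\mathcal F_{t_k}),\qquad \mu=\mathrm E[S\tilde\phi(Y)\mid\mathcal H].$$

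Given $\mathcal H$ and $S=1$, the accepted scenarios are i.i.d. Thus $U_1,\dots,U_M$ are conditionally i.i.d. with mean $\mu/q$. It follows from (10) that $\mathrm E[ST_\ell]=\mathrm E[\mu]=\mathrm E[S\psi(Y/h)]$. With (8), this gives the stated mean.

Since $|\mu|\le q\|\phi\|$, we also have, reading $0/0$ as $0$,

$$\mathrm E[ST_\ell^2]\le\mathrm E[\mu^2/q]+\frac{\mathrm E[SU_1^2]}{M}\le\mathrm E\big[\|\phi\|\,|\mu|\big]+\frac{Ch}{M}. \tag{13}$$

To bound the first term, use

$$|\mu|\le\mathrm E\big[(1-S)|\tilde\phi(Y)|\;\big|\;\mathcal H\big]+\big|\mathrm E[\tilde\phi(Y)\mid\mathcal H]\big|,\qquad |\tilde\phi(Y)|\le\|\phi\|\,1[\langle Y\rangle\le\theta].$$

There are three contributions to $\mathrm E[\|\phi\|\,|\mu|]$.

First, since $1[\langle Y\rangle\le\theta]\le\theta^4\langle Y\rangle^{-4}$, the term containing $1-S$ contributes at most $ChR^{-6}$, by (9) and (7).

Second, on $\{\theta>R^4\}$ we have $1[\langle Y\rangle\le\theta]\le\theta^4R^{-8}\langle Y\rangle^{-2}$. On this event the other term contributes at most $ChR^{-8}$, by (9) and (6).

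Third, on $\{\theta\le R^4\}$ the function $\tilde\phi$ vanishes outside $[-r,r]$, so

$$|\mathrm E[\tilde\phi(Y)\mid\mathcal H]|\le\|\phi\|\,\Omega_k(r)/h .$$

The anchor and $\xi_1$ are independent given $\mathcal F_{t_k}$. Hence (1) and (5) give $\mathrm E[w_0^2\Omega_k(r)]\le Cr^2$. By (9), the Cauchy–Schwarz inequality and the second part of Assumption 1, this contribution is at most

$$\frac Ch\,\mathrm E[w_0\Omega_k(r)]\le\frac Ch\,r^{2+\eta/2}=ChR^8r^{\eta/2}\le ChR^{-7}.$$

The last step uses $r^{\eta/2}\le h^{\eta/4}\le R^{-15}$. As $M=R^5$, (8) and (13) now give $\mathrm E[T_\ell^2]\le Ch/M$.

**Effort.** Step 1 costs at most $C/h$ in expectation.

Given $\mathcal F_{t_k}$, let $g$ be the expected effort of drawing and gating one sibling. The search in step 2 is started with probability $q$. If it is started, Wald's identity shows that its expected effort is $(M-1)g/q$. Its unconditional expected effort is thus at most $M\,\mathrm E[g]\le CM/(Rh)$.

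Drawing and pricing the anchor costs at most $Ch^{-2}P(S=1)\le CR^4/h$. By (12), step 4 costs at most $CMs^2/h$. Since $s^2\ge1/R$, each of these four amounts is at most $CMs^2/h$. ∎

### A.4 Proof of the lower bound in Proposition 1

Take $u=0$. Put $n=\lceil10\Gamma/\gamma_1\rceil$ and $\tau=(32n)^{-1/2}$. Let $\bar k$ be the largest integer with $2^{-2\bar k-1}\ge\tau$. For large $\Gamma$ we have $\bar k+1\ge(1+\log_2\Gamma)/5$. Since $\rho_k$ is nonincreasing,

$$D:=\frac\tau4\sum_{k\le\bar k}\rho_k\ \ge\ \frac{\tau\Lambda(\Gamma)}{20}. \tag{14}$$

**The models.** A scenario consists of a uniform variable $V\in(0,1]$ and an independent fair sign. Call $(2^{-k-1},2^{-k}]$ band $k$. If $V$ lies in band $k$, nothing is revealed before $t_{k+1}$, and the whole scenario is revealed at $t_{k+1}$. Thus $\mathcal F_{t_k}$ determines the scenario on $\{V>2^{-k}\}$ and has $\{V\le2^{-k}\}$ as an atom.

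Cut each band $k\le\bar k$ into $J$ equal cells. Cell $c$ has right endpoint $v_c$ and a sign $e_c\in\{-1,1\}$. The table of signs specifies the model. A seed is a vector of independent standard normal variables $\omega_c$, one for each cell. If $V$ lies in cell $c$ of band $k$, set

$$Y=e_cv_c,\qquad Z=\rho_k\omega_c .$$

If $V\le2^{-\bar k-1}$, let $Y$ be $V$ times the fair sign, and let $Z=0$.

Consider two priors with independent signs $e_c$. Under $P_0$ the signs are fair. Under $P_1$, a sign in band $k$ is positive with probability $(1+\epsilon_k)/2$, where

$$\epsilon_k=\tau\rho_k2^k\le2^{-k-1}.$$

Put $\epsilon_k=0$ for $k>\bar k$.

**Membership in the class.** Since $|Y|\ge V$, we have $P(|Y|\le r)\le\min(r,1)$. Two $k$-siblings either coincide or both lie in bands of index at least $k$. Given the scenarios, $Z$ and $(Z-Z')/\rho_k$ are therefore centered normal variables with variances at most $1$ and $2$. The first part of Assumption 1 holds for every table, with constant $1+105+1680<2000$.

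Let $J\to\infty$ with $\Gamma$ fixed. By the law of large numbers, the law of $Y$ converges in Wasserstein-1 distance, in probability, to a law with density $f$ on $[-1,1]$. Under $P_0$, $f=1/2$. Under $P_1$, $f(y)=(1+\epsilon_k\operatorname{sgn}y)/2$ for $|y|$ in band $k$. Likewise $\alpha$ converges in probability to $1/2$ under $P_0$ and to $1/2+D$ under $P_1$.

Call a table *good* for a prior if the Wasserstein distance to the limit is at most $2^{-3\bar k-3}$ and $\alpha$ is within $D/4$ of its limit. Under each prior, the table is good with probability tending to one.

For $r\le2^{-k}$, the variable $\Omega_k(r)$ vanishes outside the atom $\{V\le2^{-k}\}$. Hence $\mathrm E[\Omega_k(r)]=\sup_\varphi|\mathrm E[\varphi(Y)]|$. This is zero if $r\le2^{-\bar k-1}$. For larger $r$ and a good table, the bound $|f(y)-1/2|\le|y|/2$ gives

$$\mathrm E[\Omega_k(r)]\le\int_{-r}^r(r-|y|)\frac{|y|}2\,dy+2^{-3\bar k-3}\le2r^3 .$$

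Every good table thus defines a model in $\mathcal C$.

**Information.** Run any scheme until it stops or its next step would take its effort above $10\Gamma$. It makes at most $n$ evaluations. We compare the laws of its observations under the two priors.

Scenarios and siblings carry no information about the table. Neither does an evaluation outside the cells, or a repeated combination of cell and seed. Any other evaluation, say in cell $c$ of band $k$, has predictive density

$$q_ig_++(1-q_i)g_-\qquad\text{under }P_i .$$

Here $g_\pm$ is the $\mathcal N(\pm v_c,\rho_k^2)$ density and $q_i$ is the posterior probability that $e_c=1$. The two posteriors arise from the same likelihood ratio, so Bayes' rule gives

$$0\le q_1-q_0=\frac{2\epsilon_kq_1(1-q_1)}{1+\epsilon_k(1-2q_1)}\le4\epsilon_kq_1(1-q_1).$$

We also have $q_1g_++(1-q_1)g_-\ge q_1(1-q_1)(g_++g_-)$ and

$$\int\frac{(g_+-g_-)^2}{g_++g_-}\le2\int(\sqrt{g_+}-\sqrt{g_-})^2=4\big(1-e^{-v_c^2/(2\rho_k^2)}\big)\le\frac{2v_c^2}{\rho_k^2}.$$

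The Kullback–Leibler divergence between the predictive densities is at most their chi-square divergence. By these three inequalities, it is at most $8\epsilon_k^2v_c^2/\rho_k^2\le8\tau^2$.

By the chain rule, the divergence between the laws of all the observations is at most $8\tau^2n=1/4$. Pinsker's inequality bounds their total variation distance by $\sqrt{1/8}<1/2$, for every $J$.

**Reduction to a test.** Suppose that a scheme has expected effort at most $\Gamma$ and mean square error at most $D^2/160$ throughout $\mathcal C$. Guess $P_1$ if the truncated run finishes with an output above $1/2+D/2$, and guess $P_0$ otherwise.

For a good table, Markov's inequality shows that the run is truncated with probability at most $1/10$. It also shows that the untruncated output misses $\alpha$ by $D/4$ or more with probability at most $1/10$. The guess is therefore wrong with probability at most $1/5+o(1)$ under each prior. This forces a total variation distance of at least $3/5-o(1)$ as $J\to\infty$, a contradiction.

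Hence $\mathcal R(\Gamma)\ge D^2/160$, and (14) completes the proof. ∎

### A.5 Proof of Proposition 3

Write $\Lambda=\Lambda(\Gamma)$. Let $\hat a_i(y)$ be a fresh copy of the estimator of Section 3.4, at threshold $y$ and with $\bar\ell=\lceil\log_2\Gamma\rceil$. Uniformly on $I$, its bias is at most $A/\Gamma$, and its second moment and expected effort are at most $C_1\Lambda$.

Start from any $y_1\in I$. For $i\le L=\lfloor\Gamma/(C_1\Lambda)\rfloor$, let $y_{i+1}$ be the projection onto $I$ of

$$y_i+\frac{\hat a_i(y_i)-\alpha}{c_0\,i}.$$

The expected effort is at most $\Gamma$. Assumption 1 excludes an atom at $y_\alpha$, so $P(Y>y_\alpha)=\alpha$. Thus for $y\in I$,

$$(y-y_\alpha)\big(P(Y>y)-\alpha\big)\le-c_0(y-y_\alpha)^2.$$

Projection does not increase the distance to $y_\alpha$. Hence $b_i=\mathrm E[(y_i-y_\alpha)^2]$ satisfies

$$b_{i+1}\le\Big(1-\frac2i\Big)b_i+\frac{2A|I|}{c_0\,i\,\Gamma}+\frac{C\Lambda}{c_0^2i^2}\le\Big(1-\frac2i\Big)b_i+\frac{C_2\Lambda}{i^2},$$

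where we used $i\le\Gamma/C_1$. Take $C_2\ge2|I|^2$. Induction from $i=2$ gives $b_i\le C_2\Lambda/i$, because $(i-1)/i^2\le1/(i+1)$. Therefore $b_{L+1}=O(\Lambda^2/\Gamma)$. ∎

### A.6 Proof of Proposition 4

Here $C$ depends on the model. Let $Z'_k$ be the pricing error of a $k$-sibling under the same seed. Conditional centering gives $\mathrm E[(Z-Z'_k)^8]\le C2^{-8k\beta}$. Hence

$$\nu(dy)=\mathrm E\Big[\Big(1+Z^8+\sum_{k\ge0}\Big(\frac{Z-Z'_k}{\rho_k}\Big)^8\Big)1[Y\in dy]\Big]$$

is a finite measure. By Lebesgue's differentiation theorem, $\sup_{r>0}\nu([u-r,u+r])/r$ is finite for almost every $u$. This gives the first part of Assumption 1.

For the second part we freeze the volatility over a short interval, as in Fournier and Printems (2010). Fix $r=2^{-j}$ with $j\ge0$. Put $\delta=r^{2/(1+\beta)}\le r$ and $t=1-\delta$, and define

$$\hat Y=D_t+\int_0^ta_v\cdot dW_v+a_t\cdot(W_1-W_t).$$

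The second condition and the Itô isometry give $\mathrm E|Y-\hat Y|\le C\delta^{1/2+\beta}=Cr\delta^{\beta/2}$. Given $\mathcal F_t$, the variable $\hat Y$ is normal with standard deviation $\sigma=|a_t|\sqrt\delta$.

Let $F$ and $\hat F$ be the distribution functions of $Y$ and $\hat Y$ given $\mathcal F_t$. Let $\Omega^{(j)}(u)$ be defined like $\Omega_k(r)$, but with conditioning on $\mathcal F_t$. Each test function satisfies $\int\varphi'(x)\,dx=\int x\varphi'(x)\,dx=0$. Integration by parts therefore gives, for any constants $\lambda_0$ and $\lambda_1$,

$$\Omega^{(j)}(u)\le\int_{-r}^r|F(u+x)-\hat F(u+x)|\,dx+\int_{-r}^r|\hat F(u+x)-\lambda_0-\lambda_1x|\,dx .$$

The integral over $u$ of the first term is at most $2r\,\mathrm E[|Y-\hat Y|\mid\mathcal F_t]$.

For the second term, take $\lambda_0=\hat F(u)$. With $\lambda_1=0$, its integral over $u$ equals $r^2$. If $\sigma>0$, we may instead take $\lambda_1=\hat F'(u)$. Since $\int|\hat F''|\le1/\sigma$, the integral is then at most $r^3/\sigma$. Consequently,

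$$\int\mathrm E[\Omega^{(j)}(u)]\,du\le Cr^2\delta^{\beta/2}+r^2\,\mathrm E\Big[\min\Big(1,\frac{\delta^{\beta/2}}{|a_t|}\Big)\Big].$$

The second and third conditions give $P(|a_t|\le x)\le Cx^\beta+C\delta^{2\beta}/x^2$. Taking $x=\delta^{\beta/4}$ bounds the last expectation by $C\delta^{\beta^2/4}$. The right side is thus at most $Cr^{2+2\eta}$. It follows that

$$g(u)=\sum_{j\ge0}2^{j(2+\eta)}\,\mathrm E[\Omega^{(j)}(u)]$$

is integrable, and so is finite for almost every $u$.

Now let $0<r\le2^{-k}$, and choose $j\ge k$ with $2^{-j-1}<r\le2^{-j}$. The conditioning date for $\Omega^{(j)}$ is at least $1-2^{-j}\ge t_k$. By Jensen's inequality,

$$\mathrm E[\Omega_k(r)]\le\mathrm E[\Omega^{(j)}(u)]\le8g(u)\,r^{2+\eta}.$$

This is the second part of Assumption 1. The final claim follows from Section 3.4, since $\sum_k\rho_k<\infty$ and the construction of $\hat a$ does not use $A$. ∎

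## References

Jose H. Blanchet and Peter W. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. In *Proceedings of the 2015 Winter Simulation Conference*, 2015.

Mark Broadie, Yiping Du, and Ciamac C. Moallemi. Efficient risk estimation via nested sequential simulation. *Management Science*, 57(6):1172–1194, 2011.

Stéphane Crépey, Noufel Frikha, Azar Louzi, and Jonathan Spence. Adaptive multilevel stochastic approximation of the value-at-risk. arXiv:2408.06531, 2024.

Nicolas Fournier and Jacques Printems. Absolute continuity for some one-dimensional processes. *Bernoulli*, 16(2):343–360, 2010.

Michael B. Giles and Abdul-Lateef Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 7(2):497–525, 2019.

Michael B. Giles and Abdul-Lateef Haji-Ali. Sub-sampling and other considerations for efficient risk estimation in large portfolios. arXiv:1912.05484, 2019b.

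Michael B. Giles and Abdul-Lateef Haji-Ali. Multilevel path branching for digital options. arXiv:2209.03017, 2022.

Michael B. Gordy and Sandeep Juneja. Nested simulation in portfolio risk measurement. Finance and Economics Discussion Series 2008-21, Federal Reserve Board, 2008.

Jasper C. H. Lee and Paul Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2021.

Ruoxue Liu, Liang Ding, Wenjia Wang, and Lu Zou. Improved convergence rate of nested simulation with LSE on sieve. arXiv:2310.11756, 2023.

Don McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 17(4):301–315, 2011.

Son P. Nguyen. Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848, 2027.

Chang-Han Rhee and Peter W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5):1026–1043, 2015.

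Yu Xu and Xiaoqun Wang. Nested multilevel Monte Carlo with preintegration for efficient risk estimation. arXiv:2604.03122, 2026.

Kun Zhang, Ben Mingbin Feng, Guangwu Liu, and Shiyu Wang. Sample recycling for nested simulation with application in portfolio risk measurement. arXiv:2203.15929, 2022.
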